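# THE ITERATES OF THE TRUST REGION SPECTRAL BUNDLE METHOD NEED NOT CONVERGE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trust region spectral bundle method of Apkarian, Noll, and Prot has only critical accumulation points when the initial level set is compact. We show that this cannot be improved to convergence of the iterates, even for a polynomial matrix function with convex maximum eigenvalue. This disproves a corollary in their paper. In our examples the method uses a complete basis of eigenvectors after at most one null step. For each $r$ we construct a single polynomial program with convex objective in which every nonempty compact connected subset of an $r$-dimensional ball is the accumulation set for some starting point. On a bilinear matrix inequality from decentralized $H_\infty$-synthesis, the iterates approach a two-cycle for an open set of initial data. A nonincreasing lower bound $\underline\tau_j$ on the proximity parameter restores convergence for all real analytic programs with compact initial level set if and only if $j^\alpha\underline\tau_j\to\infty$ for every $\alpha>0$.

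**Key words.** eigenvalue optimization, spectral bundle, proximity control, prox-linear method, Łojasiewicz inequality, counterexample, $H_\infty$-synthesis

**AMS subject classifications.** 90C26, 90C22, 49J52, 93B36

## 1. Introduction.

Many problems in controller design lead to the minimization of $f=\lambda_1\circ F$, the largest eigenvalue of a nonlinear symmetric matrix function. Apkarian, Noll, and Prot [2] adapted the spectral bundle method of Helmberg and Rendl [11] to this setting. They manage the proximity parameter $\tau$ like an inverse trust region radius and halve it after every very successful step. For a compact initial level set they prove that all accumulation points are critical [2, Theorem 6]. They note that $\tau$ may tend to zero, but report that their tests never produced several accumulation points. They also state that the whole sequence converges if it stays in a closed bounded neighborhood on which $f$ is convex [2, Corollary 7].

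Other results suggest that convergence should also hold for polynomial $F$. If $F$ is scalar and analytic, the acceptance test implies the strong descent condition of Absil, Mahony, and Andrews [1], so bounded sequences converge however small $\tau$ becomes. For definable data, Bolte and Pauwels [7] and Pauwels [14] prove convergence of bounded iterates of sequential convex programming and composite Gauss–Newton methods. Bundle steps are treated by Atenas et al. [3] under an error bound, and by Xu, Li, and Pong [16] under the Kurdyka–Łojasiewicz inequality. These nonsmooth results keep the proximity parameter away from zero. Matsuda and Yamashita [12] obtain convergence with adaptive steps when the inner functions are convex and the outer function is monotone.

On the negative side, Noll [13] shows that the Kurdyka–Łojasiewicz inequality alone does not make subgradient-oriented descent converge to a critical point. Bolte and Pauwels [8] and Tao [15] construct nonconvergent runs of other methods by interpolation and extension techniques, which do not yield polynomial data.

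We first show that the iterates of [2] can fail to converge when $F$ is polynomial *and* $f$ is convex. Thus [2, Corollary 7] is false. The idea is to hide a degenerate Riemannian metric in the lower eigenvalues and eigenvectors of $F$. The objective does not depend on this metric, but the local model does. With $f$ fixed, we can make the iterates follow any polynomial flow along the solution set. One program then has every nonempty compact connected subset of a ball as an accumulation set. By a different mechanism we obtain a two-cycle in the $H_\infty$-synthesis program used for the tests in [2], for a first order plant with a decentralized controller.

We then determine how fast $\tau$ may decay. For Łojasiewicz exponent $\theta\in(\frac12,1)$ and a compact level set, a lower bound $cj^{-\alpha}$ at the $j$th serious step gives convergence if
$$\alpha<\alpha^*(\theta):=\frac{2-2\theta}{2\theta-1}.$$
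For $\theta=1-1/p$ with $p=4,6,\dots$, convergence can fail at $\alpha=\alpha^*(\theta)$. Hence no decaying power of $j$ is a safe bound for all polynomial programs.

The examples work for all admissible acceptance parameters. They use the full bundle after at most one null step, and we do not analyze truncated eigenvector bases on them. The convergence results hold for all admissible bundles.

Section 2 recalls the algorithm. Section 3 introduces a family of programs, whose inner and outer loops are analyzed in sections 4 and 5. Section 6 treats lower bounds on $\tau$, and section 7 contains the control example.

**Notation.** We write $\|\cdot\|$ for the Euclidean and Frobenius norms, and $\|F'(x)\|$ for the induced operator norm. The space $\mathbb S^m$ of symmetric matrices has scalar product $X\bullet Y=\mathrm{Tr}(XY)$, and $\partial f$ is the Clarke subdifferential. The letters $c,C$ denote positive constants which may change from line to line, and $A\asymp B$ means $cB\le A\le CB$. A *continuum* is a nonempty compact connected set.

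## 2. Local models and proximity control.

Let $F:\mathbb R^n\to\mathbb S^m$ be of class $C^2$, and let $\mathcal G=\{G\succeq0:\mathrm{Tr}\,G=1\}$. At the current iterate $x$, the method uses the convex models
$$\phi(y;x)=\lambda_1\big(F(x)+F'(x)(y-x)\big),\qquad \phi_k(y;x)=\max_{G\in\mathcal G_k}G\bullet\big[F(x)+F'(x)(y-x)\big],$$
where $\mathcal G_k\subset\mathcal G$ is compact and convex. Thus $\phi_k\le\phi$, with equality for $\mathcal G_k=\mathcal G$. Fix $0<\gamma<\tilde\gamma<\Gamma<1$.

> **Inner loop of [2] at a noncritical point $x$, with initial parameter $\tau>0$ and $k=1$.**
>
> 1. **Tangent program.** Let $y^{k+1}$ minimize $\phi_k(y;x)+\frac\tau2\|y-x\|^2$, and form
> $$\rho_k=\frac{f(x)-f(y^{k+1})}{f(x)-\phi_k(y^{k+1};x)},\qquad \tilde\rho_k=\frac{f(x)-\phi(y^{k+1};x)}{f(x)-\phi_k(y^{k+1};x)}.$$
> 2. **Serious step.** If $\rho_k\ge\gamma$, return $x^+=y^{k+1}$, together with $\tau^+=\tau/2$ if $\rho_k>\Gamma$ and $\tau^+=\tau$ otherwise.
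> 3. **Null step.** Otherwise double $\tau$ if $\tilde\rho_k\ge\tilde\gamma$. In either case choose $\mathcal G_{k+1}$, increase $k$, and repeat.

The next inner loop starts from $(x^+,\tau^+)$, unless $x^+$ is critical. We denote the serious iterates by $x^j$, and by $\tau_j$ the parameter with which the inner loop at $x^j$ starts.

The sets $\mathcal G_k$ obey three rules [2, section 6]. Each contains $e_0e_0^\top$, where $e_0$ is a unit eigenvector for $\lambda_1(F(x))$. The set $\mathcal G_{k+1}$ contains the analogous matrix for the linearization evaluated at $y^{k+1}$. It also contains a dual solution of the $k$th tangent program. We use two estimates from [2, Proposition 1 and (11)]:
$$|f(y)-\phi(y;x)|\le L\|y-x\|^2,\qquad f(x)-\phi_k(y^{k+1};x)\ge\tau\|y^{k+1}-x\|^2. \tag{1}$$
The first holds on any bounded set, with $L$ depending on the set.

We speak of a *full-bundle run* if $\mathcal G_k=\mathcal G$ for $k\ge2$ and
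$$\mathcal G_1=\{e_0e_0^\top\},\qquad \mathcal G_1=\mathrm{conv}\{e_0e_0^\top,I/m\},\qquad\text{or}\qquad\mathcal G_1=\mathcal G. \tag{2}$$
The three rules then hold. Taking $\mathcal G_k=\mathcal G$ amounts to the choice $r_k=m$ in [2, (7)]. The first two options in (2) are the initialization of [2] at a simple eigenvalue, without and with the initial aggregate $I/m$. The third gives the prox-linear method. All three will produce the same serious iterates in our examples. We write
$$y_\tau(x)=\operatorname*{argmin}_y\ \phi(y;x)+\tfrac\tau2\|y-x\|^2 .$$
By strong convexity, $y_\tau(x)$ is continuous in $x$.

## 3. A family of programs with convex objective.

Fix an even integer $p\ge4$, a dimension $d$, and $T>0$. Let $a:\mathbb R^d\to\mathbb R^d$ be a polynomial vector field with
$$\|a(u)\|\le1,\quad\|a'(u)\|\le1\qquad\text{for }\|u\|\le2. \tag{3}$$
In sections 3–5, implied constants depend only on $p,d,T$ unless stated otherwise.

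The variable is $x=(w,z,u)\in\mathbb R\times\mathbb R\times\mathbb R^d$. With $q=(z,u)$, put
$$S(q)=\begin{bmatrix}1&z\,a(u)^\top\\0&zI_d\end{bmatrix},\qquad N(q)=S(q)\begin{bmatrix}-q&I_{d+1}\end{bmatrix},\qquad M(q)=N(q)^\top N(q),$$
and define the polynomial map
$$F_a(x)=\mathrm{diag}\big[(w+2z^p)I_{d+2}-M(q),\ -w,\ \|u\|^2-9\big]\in\mathbb S^{d+4}. \tag{4}$$
The matrix $M(q)$ is positive semidefinite and has $(1,q)$ in its kernel. Hence
$$f(x)=\lambda_1(F_a(x))=\max\{w+2z^p,\ -w,\ \|u\|^2-9\}. \tag{5}$$
This function is convex and independent of $a$. Since $\max\{w+2z^p,-w\}=z^p+|w+z^p|$, its level sets are compact. Its minimum $0$ is attained on $\{w=z=0,\ \|u\|\le3\}$.

For a step $e=(\delta z,\delta u)$, the field $a$ enters the model through
$$\psi(e)=\lambda_1\big(-M(q)-M'(q)e\big).$$

**PROPOSITION 1.** *Let $0<z\le1$, $\|u\|\le2$, and $\kappa=1/(1+\|q\|^2)$. Then $\|Se\|\asymp|\delta z|+z\|\delta u\|$, and*
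$$\big|\psi(e)-\kappa\|Se\|^2\big|\le C\|Se\|^3/z\qquad\text{whenever }\|Se\|\le cz .$$

*Proof.* (i) The first claim follows from (3) and $Se=(\delta z+za^\top\delta u,\ z\,\delta u)$. Put $\dot N=N'(q)e$. Each nonconstant entry of $N$ is $z$ times a polynomial in $u$ whose value and gradient are bounded by (3). Thus $\|\dot N\|\le C\|Se\|$.

Let $v=\sqrt\kappa\,(1,q)$, a unit vector in the kernel of $N$. Differentiating $N(q)(1,q)=0$ gives $\dot Nv=-\sqrt\kappa\,Se$. With $\tilde N=N+\dot N$ we have $-M-M'e=\dot N^\top\dot N-\tilde N^\top\tilde N$, so
$$\psi(e)=\max_{\|b\|=1}\ \|\dot Nb\|^2-\|\tilde Nb\|^2. \tag{6}$$

(ii) Since $NN^\top=S(I+qq^\top)S^\top\succeq SS^\top$, the $d+1$ singular values of $N$ are at least $cz$. If $\nu=\|Se\|/z$ is small, the same holds for $\tilde N$ with a smaller constant. The kernel of $\tilde N$ is then spanned by a unit vector $\tilde v$, and every unit vector $b$ lies within $C\|\tilde Nb\|/z$ of $\pm\tilde v$. In particular, $v$ lies within $C\nu$ of $\pm\tilde v$.

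Let $b$ attain (6). As $\psi(e)\ge\|\dot N\tilde v\|^2\ge0$, we have $\|\tilde Nb\|\le\|\dot Nb\|\le C\|Se\|$. So $b$ also lies within $C\nu$ of $\pm\tilde v$. Finally,
$$\|\dot N\tilde v\|^2\le\psi(e)\le\|\dot Nb\|^2,$$
and both bounds equal $\|\dot Nv\|^2+O(\nu\|Se\|^2)$. ∎

*Remark.* The model thus carries the metric $\kappa\|Se\|^2$, which degenerates at $z=0$. Grandjean [10] showed that gradient curves of a degenerate analytic metric can spiral around their limit point. Here the metric arises from the linearization of $F$, and it degenerates along the whole solution set.

## 4. Analysis of the inner loop.

The first lemma applies to any $F$ and will be used again in section 7.

**LEMMA 2.** *Suppose $f\ge0$, $\lambda_1(F(x))$ is simple, and $\nabla f(x)\ne0$. Let $\tau>0$ and*
$$s=\min\left\{\frac{\|\nabla f(x)\|}{\tau},\ \frac{f(x)-\mathrm{Tr}\,F(x)/m}{2\|F'(x)\|}\right\}.$$
*Assume that*

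(a) *$f(y_{\tau'}(x))\le\phi(y_{\tau'}(x);x)$ for all $\tau'\in(0,\tau]$;*

(b) *$2f(x)<\gamma s\|\nabla f(x)\|$.*

*Then, in a full-bundle run, the inner loop started from $(x,\tau)$ returns $x^+=y_\tau(x)$ and $\tau^+=\tau/2$.*

*Proof.* By (a), $\phi(y;x)+\frac{\tau'}2\|y-x\|^2\ge0$ for all $y$ and all $\tau'\in(0,\tau]$. Hence $\phi(\cdot;x)\ge0$.

Consider the first two options in (2). At $y=x-s\nabla f(x)/\|\nabla f(x)\|$, the plane given by $e_0e_0^\top$ has value $f(x)-s\|\nabla f(x)\|$. The plane given by $I/m$ has value at most
$$\mathrm{Tr}\,F(x)/m+s\|F'(x)\|\le f(x)-s\|F'(x)\|\le f(x)-s\|\nabla f(x)\|.$$
Comparing $y^2$ with $y$ in the tangent program gives $f(x)-\phi_1(y^2;x)\ge s\|\nabla f(x)\|/2$. The numerators of $\rho_1$ and $\tilde\rho_1$ are at most $f(x)$, so both quotients are below $\gamma$ by (b). This is a null step which leaves $\tau$ unchanged.

In all three cases the method therefore reaches the trial point $y_\tau(x)\neq x$. There (a) and (1) give $\rho_k\ge1>\Gamma$. ∎

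We return to (4) and abbreviate
$$\Delta=-w-z^p,\qquad\zeta=z^{p-2},\qquad g=pz^{p-1}.$$
For a small $\bar z>0$, let
$$\mathcal D=\{x:\ 0<z<\bar z,\ \ 0<\Delta<z^{2p-3}\}.$$

**LEMMA 3.** *There is $\bar z>0$, depending only on $p,d,T,\gamma$, with the following property. Let $x\in\mathcal D$, $\|u\|\le2$, and $0<\tau\le T$. Then the full-bundle inner loop for $F_a$ returns $x^+=y_\tau(x)\in\mathcal D$ and $\tau^+=\tau/2$. Moreover, $\|x^+-x\|\le C\zeta$ and*
$$\zeta-\zeta^+\asymp\zeta^2,\qquad u^+=u+h\,a(u)+O(\zeta^{3/2}),\qquad h\asymp\frac{z^p}{z^2+\tau}, \tag{7}$$
*where $h=h(x,\tau)$ is continuous.*

*Proof.* (i) Omit the last block of (4) for now, and put $\mu(e)=g\,\delta z+\psi(e)/2$. The model value at $x+(\delta w,e)$ is
$$\max\{w+\delta w+2z^p+2\mu(e),\ -w-\delta w\}=z^p+\mu(e)+|\delta w-\Delta+\mu(e)|.$$
Minimize the tangent objective over $\delta w$ and call the result $z^p+\Theta(e)$. The function $\Theta$ is convex. Where $|\Delta-\mu(e)|\le1/T$, the minimum is attained at $\delta w=\Delta-\mu(e)$, and
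$$\Theta(e)=\mu(e)+\tfrac\tau2\|e\|^2+\tfrac\tau2(\Delta-\mu(e))^2. \tag{8}$$

(ii) We compare $\Theta$ with
$$Q(e)=g\,\delta z+\tfrac12\|e\|_*^2,\qquad\|e\|_*^2=\kappa\|Se\|^2+\tau\|e\|^2 .$$
With $\ell=\delta z+za^\top\delta u$, the stationarity equations of $Q$ are
$$g+\kappa\ell+\tau\,\delta z=0,\qquad\kappa\ell za+(\kappa z^2+\tau)\,\delta u=0.$$
Put $\beta=\kappa z^2\|a\|^2/(\kappa z^2+\tau)\in[0,1]$. The minimizer $\bar e$ has components
$$\overline{\delta z}=-\frac{(1+\beta)g}{\kappa+\tau(1+\beta)},\qquad\overline{\delta u}=h\,a,\qquad h=\frac{\kappa zg}{(\kappa z^2+\tau)(\kappa+\tau(1+\beta))}.$$
As $\frac16\le\kappa\le1$, the number $h$ has the size claimed in (7). Also $-\overline{\delta z}\asymp g$ and $\|\bar e\|_*^2=-g\,\overline{\delta z}\asymp g^2$.

(iii) On the ball $\|e-\bar e\|_*\le g$ we have $\|Se\|\le Cg\le C\zeta z$. For small $\bar z$, Proposition 1 applies and gives $\mu(e)=O(g^2)$. Hence (8) holds on this ball, and its last term is $O(z^{4p-6})=O(\zeta^2g^2)$. It follows that $|\Theta-Q|\le C_1\zeta g^2$ there, for a constant $C_1$.

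Since $Q(e)=Q(\bar e)+\frac12\|e-\bar e\|_*^2$, we get $\Theta(e)>\Theta(\bar e)$ on the smaller sphere $\|e-\bar e\|_*=3g\sqrt{C_1\zeta}$. By convexity, the minimizer $e$ of $\Theta$ lies inside this sphere. Therefore
$$|\delta z-\overline{\delta z}|\le Cg\sqrt\zeta,\qquad\|\delta u-ha\|\le Cg\sqrt\zeta/z\le C\zeta^{3/2}.$$
In particular, $-\delta z/z\asymp\zeta$. This yields (7), and the whole step is $O(\zeta)$. At this step the linearization of the omitted block is at most $-5+O(\zeta)$, so it is inactive. We have therefore found $x^+=y_\tau(x)$.

(iv) By (i), $w^+=-z^p-\mu(e)$ and $\phi(x^+;x)=-w^+$. Thus
$$\Delta^+=\tfrac12\psi(e)-\big[(z+\delta z)^p-z^p-g\,\delta z\big]=\tfrac12\psi(e)+O(\zeta g^2).$$
Here $\psi(e)\asymp g^2$, because $c|\delta z|\le\|Se\|\le Cg$. So $\Delta^+\asymp z^{2p-2}$, and $x^+\in\mathcal D$ for small $\bar z$. It follows that $f(x^+)=-w^+=\phi(x^+;x)$. As $\tau\in(0,T]$ was arbitrary, condition (a) of Lemma 2 holds.

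At $x$ the largest eigenvalue is $-w$, and it is simple. Thus $\|\nabla f(x)\|=1$ and $f(x)\le2z^p$. The last block gives $f(x)-\mathrm{Tr}\,F_a(x)/m\ge5/m$, and $\|F_a'(x)\|\le C$. Hence $s\ge c$, and (b) holds for small $\bar z$. Lemma 2 completes the proof. ∎

## 5. Analysis of the outer loop.

In this section the inner loops may start with arbitrary values $\tau_j\in(0,T]$. As long as Lemma 3 applies, the unmodified algorithm corresponds to $\tau_j=2^{1-j}\tau_1$.

Suppose $x^1\in\mathcal D$ and $\|u^j\|\le2$ for all $j$. By (7), $1/\zeta_{j+1}-1/\zeta_j\asymp1$. So $\zeta_j$ is comparable to $1/j$, with constants depending on $z_1$, and $(w_j,z_j)\to0$. Put $\alpha_p=2/(p-2)$. Since $h_j\asymp\zeta_j/(1+\tau_j\zeta_j^{-\alpha_p})$, we have $h_j\to0$, and $\sum h_j=\infty$ if and only if
$$\sum_{j\ge1}\frac1{j\,(1+j^{\alpha_p}\tau_j)}=\infty. \tag{9}$$
The unmodified algorithm satisfies (9).

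**THEOREM 4.** *Let $d=2$ and $a(u)=\frac12(-u_2,u_1)$, so that $F_a:\mathbb R^4\to\mathbb S^6$. Let $x^1\in\mathcal D$, with $\frac12<\|u^1\|<1$ and $z_1$ sufficiently small. For any values $\tau_j\in(0,T]$, possibly chosen adaptively, the accumulation set of the full-bundle run is a circle of positive radius if (9) holds, and a single point otherwise.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. While $\frac14\le|u^j|\le2$, formula (7) gives
$$u^{j+1}=u^j\exp(ih_j/2+\varepsilon_j),\qquad|\varepsilon_j|\le C\zeta_j^{3/2}\le C\big(\zeta_j^{1/2}-\zeta_{j+1}^{1/2}\big).$$
The sum of the $|\varepsilon_j|$ is at most $C\zeta_1^{1/2}$. For small $z_1$, the bounds on $|u^j|$ therefore persist, and $u^j\exp(-\frac i2\sum_{l<j}h_l)$ converges to a nonzero limit. Since $h_j>0$ and $h_j\to0$, both claims follow. ∎

*Remark.* This contradicts [2, Corollary 7] for every initial value $\tau_1$ and an open set of starting points. The proof given there appeals to the convex case [11], in which the models lie below $f$. Convexity of $\lambda_1\circ F$ does not imply this. In Lemma 3 we have $\phi(y_\tau(x);x)=f(y_\tau(x))\ge z^p/2$ for all $\tau\le T$ when $z$ is small. Hence $\inf\phi(\cdot;x)>\min f$.

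We now replace the rotation by an arbitrary polynomial flow. For a bounded curve $v$, let $\omega(v)$ be the set of its limit points as time tends to $+\infty$.

**THEOREM 5.** *Let $b$ be a polynomial vector field on $\mathbb R^d$, and let $a=\varepsilon b$, where $\varepsilon>0$ is sufficiently small depending on $b,p,T$. Let $v$ be a solution of $\dot v=b(v)$ on $[0,\infty)$ with $\|v\|\le1$. Let $\tau_j\in(0,T]$ be a prescribed sequence satisfying (9). Then for some $x^1\in\mathcal D$, the full-bundle run for $F_a$ satisfies the hypotheses of Lemma 3 at every step and has accumulation set $\{(0,0)\}\times\omega(v)$.*

*Proof.* (i) Choose $\varepsilon$ so that $\|a\|,\|a'\|\le\varepsilon_0\le1$ on the ball of radius $2$. Rescale time so that $\dot v=a(v)$. Fix $(w_1,z_1)$ as in $\mathcal D$, and let $u^1=v(0)+\xi$. As long as Lemma 3 applies, put
$$s_j=\sum_{i<j}h_i,\qquad E_j=u^j-v(s_j),\qquad R_j=\zeta_j^{1/4}.$$
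We take $R_1\le\frac12$. If $\|E_j\|\le2R_j$, then $\|u^j\|\le2$. By (7), Taylor's formula for $v$, and $h_j\le C\zeta_j$,
$$\|E_{j+1}-E_j\|\le\varepsilon_0h_j\|E_j\|+C\zeta_j^{3/2}\le C\big(\varepsilon_0+\zeta_j^{1/4}\big)\zeta_j^{5/4}.$$
On the other hand, (7) gives $R_j-R_{j+1}\ge c\zeta_j^{5/4}$. These constants do not depend on $a$. For small $\varepsilon_0$ and $z_1$ we obtain
$$\|E_j\|\le2R_j\quad\Longrightarrow\quad\|E_{j+1}-E_j\|\le R_j-R_{j+1}. \tag{10}$$

(ii) Let $\chi(t)=\min\{1,\max\{0,2-t\}\}$ and $\chi_j=\min_{i\le j}\chi(\|E_i\|/R_i)$. Once $\chi_j=0$, we set all later $\chi_i$ equal to zero and omit the corresponding terms from
$$\Psi(\xi)=\sum_{j\ge1}\chi_j\,(E_{j+1}-E_j),\qquad\|\xi\|\le R_1.$$
By induction, $\chi_j$ is continuous in $\xi$, and $x^{j+1}$ and $s_{j+1}$ are continuous where $\chi_j>0$. By (10), the $j$th term has norm at most $\chi_jR_1$, so it is continuous everywhere. The tail starting at index $j$ is either zero or bounded by $R_j\le Cj^{-1/4}$. Hence $\Psi$ is continuous and $\|\Psi\|\le R_1$. Brouwer's theorem provides $\xi$ with $\xi=-\Psi(\xi)$.

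(iii) For this $\xi$ we have $\chi_1=1$. If $\chi_1=\dots=\chi_j=1$, then
$$E_{j+1}=\xi+\sum_{i\le j}(E_{i+1}-E_i)=-\sum_{i>j}\chi_i(E_{i+1}-E_i).$$
Thus $\|E_{j+1}\|\le R_{j+1}$ by (10), and $\chi_{j+1}=1$. So Lemma 3 applies at every step, and $u^j-v(s_j)\to0$. By (9), $s_j\to\infty$, while $s_{j+1}-s_j\to0$. As $v$ is Lipschitz, the accumulation set of $(v(s_j))$ is $\omega(v)$. ∎

*Remark.* That sufficiently accurate approximate orbits are asymptotic to true orbits is a known principle; see Benaïm and Hirsch [5]. The fixed point argument lets us prescribe the orbit.

The next result uses the universal differential equation of Bournez and Pouly [9]. They construct a polynomial vector field $P_0$ on some $\mathbb R^D$ with the following property. For all continuous $\varphi:\mathbb R\to\mathbb R$ and $\epsilon:\mathbb R\to(0,\infty)$, the equation $\dot Y=P_0(Y)$ has a solution on $\mathbb R$ with $|Y_1(t)-\varphi(t)|\le\epsilon(t)$ for all $t$.

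**THEOREM 6.** *Let $r\ge1$, $T>0$, and an even $p\ge4$ be given. There are a polynomial map $F$, whose maximum eigenvalue is the convex function (5), and an $r$-dimensional closed ball $\mathcal B$ of minimizers with the following property. For every continuum $K\subset\mathcal B$ and every $\tau_1\in(0,T]$, there is a starting point for which the full-bundle run of the algorithm of [2] has accumulation set $K$. The same holds for every prescribed sequence $\tau_j\in(0,T]$ satisfying (9).*

*Proof.* (i) Let $\dot Y=P(Y)$ consist of $r$ independent copies of the universal equation and one further coordinate with derivative $1$. Let $\pi Y\in\mathbb R^r$ collect the first coordinates of the copies. Put $\ell=\deg P$ and $\tilde P(V,\nu)=\nu^\ell P(V/\nu)$, which is a polynomial. Along a solution, set
$$U=\pi Y,\qquad\nu=(1+\|Y\|^2)^{-1},\qquad V=\nu Y,$$
and change time by $ds/dt=\nu^{-\ell}\ge1$. Then
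$$\frac{dU}{ds}=\pi\tilde P,\qquad\frac{dV}{ds}=\nu\tilde P-2(V^\top\tilde P)V,\qquad\frac{d\nu}{ds}=-2\nu V^\top\tilde P.$$
Thus $v=(U,V/2,\nu/2)$ solves a polynomial equation $dv/ds=b(v)$, where $b$ depends only on $r$. Let $F$ be the map given by Theorem 5. Let $\mathcal B$ be the ball $\|U\|\le\frac12$, with all other coordinates zero.

(ii) Let $K\subset\mathcal B$ be a continuum. For each $i$ there is a finite chain of points of $K$, with steps at most $1/i$, which starts at any prescribed point of $K$ and passes within $1/i$ of every point of $K$. Joining such chains gives a polygonal curve $\varphi:[0,\infty)\to\mathcal B$ with $\omega(\varphi)=K$.

By [9], there is a solution with $\|\pi Y(t)-\varphi(t)\|\le e^{-t}/10$ for $t\ge0$. Since $\|V\|^2+\nu^2=\nu\le1$, we have $\|v\|^2\le0.36+0.25<1$. The additional coordinate forces $\|Y\|\to\infty$, so $(V,\nu)\to0$. Hence $\omega(v)=K$, and Theorem 5 applies. ∎

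*Remark.* The steps of these runs tend to zero, and the accumulation set of a bounded sequence with vanishing steps is always a continuum. So every subset of $\mathcal B$ compatible with vanishing steps occurs.

## 6. Safeguarding the proximity parameter.

Let $\underline\tau_j\ge0$ be nonincreasing. The *safeguarded algorithm* starts with $\tau_1\ge\underline\tau_1$, $\tau_1>0$, and continues with
$$\tau_{j+1}=\max\{\tau^+,\underline\tau_{j+1}\}. \tag{11}$$
Let $\mathcal L=\{x:f(x)\le f(x^1)\}$. We say that $f$ has *exponent $\theta$ at the level $f^*$* if there are $c,\epsilon>0$ such that
$$\mathrm{dist}(0,\partial f(y))\ge c\,(f(y)-f^*)^\theta\qquad\text{for }y\in\mathcal L,\ \ f^*<f(y)<f^*+\epsilon. \tag{12}$$

A continuous subanalytic function satisfies this inequality near each critical point, for the limiting subdifferential and some $\theta<1$ [6, Theorem 3.1]. If $F$ is real analytic, then $f$ is subanalytic, and its limiting and Clarke subdifferentials agree. If also $\mathcal L$ is compact, a finite covering therefore gives (12) at each level, with some $\theta\in(\frac12,1)$.

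For a constant positive bound, the conclusion of the next proposition is known [14, 16]. The proof adapts the usual Łojasiewicz estimate of the rate; see [4].

**PROPOSITION 7.** *Let $F$ be $C^2$ and $\mathcal L$ compact. Consider an infinite run of the safeguarded algorithm with any admissible sets $\mathcal G_k$. Suppose $f$ has exponent $\theta\in(\frac12,1)$ at the level $f^*=\lim f(x^j)$. If $\underline\tau_j\ge cj^{-\alpha}$ with $0\le\alpha<\alpha^*(\theta)$, then $\sum\|x^{j+1}-x^j\|<\infty$.*

*Proof.* (i) For $x\in\mathcal L$ and $\tau\ge1$, trial steps have length at most $\max_{\mathcal L}\|F'\|$. Choose $L$ in (1) for a bounded set containing $\mathcal L$ and all these trial points. If such a $\tau$ is doubled, then (1) gives $\tilde\gamma-\gamma<\tilde\rho_k-\rho_k\le L/\tau$. Hence all parameters of the run are bounded by some $\bar\tau$.

(ii) Put $\Lambda=L+\bar\tau/2$ and $r_j=f(x^j)-f^*>0$. Let $\hat y$ minimize $f+2\Lambda\|\cdot-x^j\|^2$. Then $\hat y\in\mathcal L$, and
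$$f(x^j)-f(\hat y)\ge2\Lambda\|\hat y-x^j\|^2,\qquad4\Lambda(x^j-\hat y)\in\partial f(\hat y).$$
Comparing $x^{j+1}$ with $\hat y$ in the last tangent program gives $\phi_k(x^{j+1};x^j)\le f(\hat y)+\Lambda\|\hat y-x^j\|^2$. By the acceptance test,
$$r_j-r_{j+1}\ge\tfrac\gamma2\big(f(x^j)-f(\hat y)\big)\ge\gamma\Lambda\|\hat y-x^j\|^2.$$
If $f(\hat y)-f^*\le r_j/2$, the middle term is at least $\gamma r_j/4$. Otherwise, for large $j$, (12) gives $\|\hat y-x^j\|\ge cr_j^\theta$. In both cases $r_j-r_{j+1}\ge cr_j^{2\theta}$ for large $j$. By convexity of $t\mapsto t^{1-2\theta}$, this implies $r_{j+1}^{1-2\theta}-r_j^{1-2\theta}\ge c$. Thus $r_j\le Cj^{-1/(2\theta-1)}$.

(iii) The parameter never decreases within an inner loop. So (1) gives $\gamma\underline\tau_j\|x^{j+1}-x^j\|^2\le r_j-r_{j+1}$. By the Cauchy–Schwarz inequality,
$$\sum_{J\le j<2J}\|x^{j+1}-x^j\|\le\Big(\frac{Jr_J}{\gamma\underline\tau_{2J}}\Big)^{1/2}\le CJ^{(\alpha-\alpha^*(\theta))/2}.$$
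These bounds are summable over $J=1,2,4,\dots$. ∎

The family (4) shows that the exponent is sharp, including the endpoint.

**THEOREM 8.** *Let $\underline\tau_j\ge0$ be nonincreasing.*

(a) *Let $p\ge4$ be even and $\theta=1-1/p$. The objective in Theorem 4 has exponent $\theta$ at its minimum value. If $\liminf j^{\alpha^*(\theta)}\underline\tau_j<\infty$, then the safeguarded full-bundle runs for this program fail to converge for a nonempty open set of starting points.*

(b) *Every infinite run of the safeguarded algorithm converges, for every real analytic $F$ with compact $\mathcal L$, if and only if*
$$j^\alpha\underline\tau_j\to\infty\qquad\text{for every }\alpha>0. \tag{13}$$
*Condition (13) remains necessary if $F$ is required to be polynomial and $f$ convex.*

*Proof.* (i) For the function (5) we have $|z|\le f^{1/p}$, $|w|\le f$, and $\|u\|-3\le f$. Where $0<f\le1$, the distance to the solution set is thus at most $Cf^{1/p}$. By convexity, every subgradient there has norm at least $cf^{1-1/p}$. Note also that $\alpha^*(1-1/p)=\alpha_p$.

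(ii) Take $T=\tau_1$ and a starting point as in Theorem 4. By Lemma 3, $\tau_{j+1}=\max\{\tau_j/2,\underline\tau_{j+1}\}\le T$. Hence
$$\tau_j\le\max\{2^{J-j}T,\ \underline\tau_J\}\qquad\text{for }j\ge J.$$
By assumption, $\underline\tau_J\le CJ^{-\alpha_p}$ for infinitely many $J$. For these $J$, the numbers $j^{\alpha_p}\tau_j$ with $2J\le j\le3J$ are uniformly bounded. Each such range contributes at least a fixed positive amount to the series (9), which therefore diverges. Theorem 4 gives (a).

(iii) Sufficiency of (13) follows from Proposition 7. If (13) fails for some $\alpha$, choose $p$ with $\alpha_p\le\alpha$ and apply (a). ∎

One might instead tie the lower bound to a measure of progress. Powers of the usual measures fail too.

**COROLLARY 9.** *Let $c_0,\delta,\tau_1>0$. For $j\ge2$, use (11) with $\underline\tau_j=c_0\pi_j^\delta$, not necessarily monotone, where $\pi_j$ is one of*
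$$f(x^j)-\min f,\qquad f(x^{j-1})-f(x^j),\qquad\|x^j-x^{j-1}\|,$$
*or the norm of the aggregate subgradient of the last serious step. If $\alpha_p\le\delta$, then the full-bundle runs for the program of Theorem 4 fail to converge for a nonempty open set of starting points.*

*Proof.* Take $T=\tau_1$. Whenever Lemma 3 applies at $x^{j-1}$, the aggregate subgradient is $\tau_{j-1}(x^{j-1}-x^j)$, and all four quantities are at most $C\zeta_{j-1}$. For small $z_1$, induction gives $\tau_j\le T$ for all $j$, and $\underline\tau_j=O(j^{-\delta})$. From $\tau_{j+1}\le\tau_j/2+\underline\tau_{j+1}$ we get $\tau_j=O(j^{-\delta})$. Thus (9) holds. ∎

## 7. Cycling in $H_\infty$-synthesis.

We finally give an example with bilinear $F$ for the unmodified algorithm. The notation is independent of sections 3–6. Consider the plant with scalar state $\mathsf x$, disturbances $w_i$, controls $v_i$, and performance outputs $z_i$ given by
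$$\dot{\mathsf x}=-\mathsf x+w_1-\tfrac12w_2-v_1,\qquad z_1=\mathsf x+\tfrac12w_2+v_1,\qquad z_2=\tfrac12v_1+v_2,\qquad z_3=\tfrac12v_1.$$
The measured outputs are $\mathsf x$ and $w_2$, and the decentralized static controller is $v_1=\eta\,\mathsf x$, $v_2=u\,w_2$. The closed loop has data
$$\mathsf A=-(1+\eta),\qquad\mathsf B=\begin{bmatrix}1&-\frac12\end{bmatrix},\qquad\mathsf C=\begin{bmatrix}1+\eta\\ \eta/2\\ \eta/2\end{bmatrix},\qquad\mathsf D=\begin{bmatrix}0&\frac12\\0&u\\0&0\end{bmatrix}.$$
Write the Lyapunov variable as $X=1+\xi$, and fix $0<\epsilon\le\frac12$. At performance level $\gamma_\infty=1$, program (28) of [2] minimizes $f=\lambda_1\circ F$ over $x=(\xi,\eta,u)$, where
$$F(x)=\mathrm{diag}\big[\epsilon-X,\ \mathcal H(x)\big],\qquad\mathcal H(x)=\begin{bmatrix}2X\mathsf A&X\mathsf B&\mathsf C^\top\\X\mathsf B^\top&-I_2&\mathsf D^\top\\\mathsf C&\mathsf D&-I_3\end{bmatrix}. \tag{14}$$
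The only nonlinear term in this $7\times7$ matrix is $-2\xi\eta$, in the first diagonal entry of $\mathcal H$.

Write $\mathcal H=\begin{bmatrix}2X\mathsf A&q^\top\\q&-N\end{bmatrix}$. Then $N\succ0$ exactly when $u^2<\frac34$. In that case the Schur complement $R=2X\mathsf A+q^\top N^{-1}q$ equals
$$\begin{aligned}R(x)&=2X\mathsf A+\mathsf C^\top\mathsf C+(X\mathsf B+\mathsf C^\top\mathsf D)(I-\mathsf D^\top\mathsf D)^{-1}(X\mathsf B+\mathsf C^\top\mathsf D)^\top\\&=(\xi-\eta)^2+\frac{\eta^2}2+\frac{((1+u)\eta-\xi)^2}{3-4u^2}.\end{aligned} \tag{15}$$
On the segment $\Sigma=\{(0,0,u):|u|\le\frac34\}$ we have $R=0$. So $0$ is the largest eigenvalue of $\mathcal H$ there, and it is simple. Also $N^{-1}q=(1,0,1,0,0)^\top$ on $\Sigma$.

Let $\lambda(x,s)$ be the largest eigenvalue obtained after adding $s$ to the first diagonal entry of $\mathcal H(x)$. Near $\Sigma\times\{0\}$ it is analytic and satisfies
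$$\lambda=2X\mathsf A+s+q^\top(N+\lambda I)^{-1}q=R+s-\lambda\,q^\top N^{-1}(N+\lambda I)^{-1}q.$$
Hence
$$\lambda(x,s)=W(x,s)\,(R(x)+s),\qquad W\text{ analytic},\quad W=\tfrac13\text{ on }\Sigma\times\{0\}. \tag{16}$$
The block $\epsilon-X$ is inactive near $\Sigma$. For $x$ and $y=(\xi',\eta',u')$ near $\Sigma$, we therefore have
$$f(x)=\lambda(x,0),\qquad\phi(y;x)=\lambda\big(y,\,2(\xi'-\xi)(\eta'-\eta)\big). \tag{17}$$

**LEMMA 10.** *For (14) we have $\min f=0$, and $\{f\le\frac1{10}\}$ is compact. For small $\delta_0>0$, the function $f$ is convex on*
$$\Omega=\{|\xi|\le\delta_0,\ |\eta|\le\delta_0,\ |u|\le\tfrac34\}.$$
*With $r=\|(\xi,\eta)\|$, we have $f\asymp r^2$ and $\|\nabla f\|\ge cr$ on $\Omega$.*

*Proof.* (i) A negative value of $f$ would imply $N\succ0$ and $R<0$, contrary to (15). Thus $\min f=0$.

Suppose $\mathcal H\preceq\frac1{10}I$. A $2\times2$ principal minor gives $|u|\le\frac{11}{10}$. Testing with the vector $(1,\frac{10}{11}X,0,\frac{10}{11}\mathsf C^\top)$ gives
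$$2X\mathsf A+\tfrac{10}{11}\big(X^2+\|\mathsf C\|^2\big)\le\tfrac1{10}.$$
The quadratic part of the left side is $\frac{10}{11}(\xi^2+\frac32\eta^2)-2\xi\eta$, which is positive definite. This proves compactness.

(ii) With $v=\frac12(\eta,\xi-\eta)^\top$ and $M=\begin{bmatrix}1&u\\u&3/4\end{bmatrix}$, formula (15) becomes
$$R=(\xi-\eta)^2+\tfrac14\eta^2+v^\top M^{-1}v.$$
Take the second derivative in a direction $(\dot\xi,\dot\eta,\dot u)$. The first two terms contribute at least $c(\dot\xi^2+\dot\eta^2)$. The last contributes
$$2(\dot v-\dot MM^{-1}v)^\top M^{-1}(\dot v-\dot MM^{-1}v),\qquad\text{where }\|\dot MM^{-1}v\|\asymp r|\dot u|.$$
Hence the second derivative of $R$ is at least $c(\dot\xi^2+\dot\eta^2+r^2\dot u^2)$.

By (16), $f-R/3$ is analytic and vanishes to third order in $(\xi,\eta)$ along $\Sigma$. Its second derivative is therefore at most $Cr(\dot\xi^2+\dot\eta^2+r^2\dot u^2)$ in absolute value. This proves convexity for small $\delta_0$. Finally, (15) and (16) give $f\asymp r^2$, and convexity gives $f\le r\|\nabla f\|$. ∎

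**THEOREM 11.** *There is $\delta>0$ with the following property. Suppose*
$$0<\eta_1<\delta,\qquad1.15<\xi_1/\eta_1<1.2,\qquad0<u_1<\tfrac12,\qquad0<\tau_1<\delta\eta_1^2.$$
*Then the initial level set of (14) is compact, the full-bundle run of the algorithm of [2] stays in $\Omega$, and $f(x^j)\to0$ geometrically. The odd and the even iterates converge to two different minimizers.*

*Proof.* (i) Consider a point $x=(\sigma t,\sigma,u)$ with $\sigma>0$, $t\in\mathcal I=[\frac{11}{10},\frac{15}{11}]$, and $u\in[0,\frac12]$. Put $\mu=\tau/\sigma^2$, and write the trial point as $y=(\sigma a,\sigma b,v)$. By (16) and (17), the objective defining $y_\tau(x)$, multiplied by $3/\sigma^2$, is
$$3W\cdot\big[R(a,b,v)+2(a-t)(b-1)\big]+\tfrac32\mu\big[\sigma^2(a-t)^2+\sigma^2(b-1)^2+(v-u)^2\big].$$
Here $W$ is evaluated at $(y,2\sigma^2(a-t)(b-1))$. The formula is valid for bounded $(a,b)$, $|v|\le\frac34$, and small $\sigma$. It extends analytically to $\sigma=\mu=0$, where it equals
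$$(a-1)^2+\tfrac32\big(b-\tfrac23t\big)^2+\frac{((1+v)b-a)^2}{3-4v^2}+2t-1-\tfrac23t^2.$$
This function has a minimizer with positive definite Hessian at $(1,\frac23t,\frac3{2t}-1)$.

For small $\sigma$ and $\mu$, the implicit function theorem gives a critical point within $O(\sigma+\mu)$ of that minimizer, uniformly in $(t,u)$. The tangent program is convex, so this critical point corresponds to $y_\tau(x)=(\sigma^+t^+,\sigma^+,u^+)$. Thus
$$\frac{\sigma^+}\sigma=\frac{2t}3+O(\sigma+\mu),\qquad t^+=\frac3{2t}+O(\sigma+\mu),\qquad u^+=t^+-1+O(\sigma+\mu). \tag{18}$$

(ii) By (16) and (17),
$$\phi(y_\tau(x);x)-f(y_\tau(x))=\frac{\sigma^2}3\Big[2(t-1)\big(1-\tfrac23t\big)+O(\sigma+\mu)\Big].$$
As $\mathcal I\subset(1,\frac32)$, this is positive for all small $\sigma$ and $\mu$. So condition (a) of Lemma 2 holds.

The block $\epsilon-X$ gives $f(x)-\mathrm{Tr}\,F(x)/7\ge c$. Since $\tau=\mu\sigma^2$, Lemma 10 then gives $s\ge c$, $\|\nabla f(x)\|\ge c\sigma$, and $f(x)\le C\sigma^2$. Hence (b) holds for small $\sigma$. The method moves to $y_\tau(x)$ and halves $\tau$.

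(iii) On $\mathcal I$ we have $\frac{11}{15}\le\frac23t\le\frac{10}{11}$. For small $\sigma+\mu$, (18) gives $u^+\in[0,\frac12]$ and
$$0.72\le\frac{\sigma^+}\sigma\le0.92,\qquad\frac{\mu^+}\mu\le\frac1{2\cdot0.72^2}<0.97.$$
As long as $t_j\in\mathcal I$, it follows that $\sigma_j+\mu_j\le2\delta\cdot0.97^{j-1}$.

Put $\ell_j=\log(t_j/\sqrt{3/2})$. In this coordinate $\mathcal I$ is symmetric about $0$, and (18) reads $\ell_{j+1}=-\ell_j+O(\sigma_j+\mu_j)$. The total variation of $(-1)^j\ell_j$ is therefore $O(\delta)$. The initial interval $[1.15,1.2]$ lies in the interior of $\mathcal I$ and does not contain $\sqrt{3/2}$. For small $\delta$, induction shows that $t_j\in\mathcal I$ for all $j$, and that $(-1)^j\ell_j$ has a nonzero limit.

Hence $t_{2j+1}\to t^*$ and $t_{2j}\to3/(2t^*)\ne t^*$. By (18),
$$x^{2j+1}\to(0,0,t^*-1),\qquad x^{2j}\to\big(0,0,\tfrac3{2t^*}-1\big).$$
The remaining claims follow from Lemma 10. ∎

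*Remark.* To leading order, $(\xi,\eta)$ performs the classical Jacobi iteration $\xi^+=\eta$, $\eta^+=\frac23\xi$, whose direction alternates. The gain $u$ enters the model only at order $\sigma^2$. Since $\tau$ decays faster than $\sigma^2$, the proximity term does not hold $u$ in place, and $u$ follows the alternating direction. The two limiting controllers have different feedthrough matrices $\mathsf D$, so the method oscillates between two different closed-loop systems. By Theorem 8(b), any safeguard satisfying (13) removes the oscillation.
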